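# Trading Rank for Depth: Which Functionals Deep Seq2Tens Computes Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Seq2Tens avoids the exponential cost of signature-like features by keeping only rank-1 functionals and stacking the resulting layers. We determine what the stack recovers. A functional of polynomially bounded degree $m$ has a stack of polynomial size if and only if it can be streamed in polynomial memory and, by a possibly unrelated algorithm, evaluated with polynomially many arithmetic operations. In that case $O(\log m)$ layers of order two compute it exactly on sequences of every length. On these functionals, low-rank stacks of logarithmic depth are therefore polynomially equivalent to arbitrary polynomial recurrent networks. At smaller depth $D$, the worst-case exponent of the size is $\Theta(m^{1/D})$. For the tensor train given by products of $n\times n$ matrices, the exponent of $n$ in the least width is $\lfloor m^{1/D}\rfloor$ up to $\pm1$, whatever smooth or ReLU networks are placed between the layers.

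## 1 Introduction

Linear functionals of iterated sums approximate general functions of sequences, but a functional of degree $m$ in $d$ channels has at least $d^m$ coefficients. Tóth, Bonnier and Oberhauser (2021) proposed to keep only rank-1 functionals, which cost a few cumulative sums, and to regain the lost expressiveness by stacking these low-rank Seq2Tens (LS2T) layers. They support the proposal with experiments and with an identity, in their Appendix C, which shows that composition raises the degree. This leaves the central questions open. Which tensors of high rank does a small stack reach? How deep must it be? How much rank does one more layer replace?

**Contribution.** We answer these questions for exact representation on sequences of arbitrary length.

1. *A characterization.* A small stack uses little memory and few operations. We prove that these two necessary conditions are also sufficient, even when they are witnessed by different algorithms. Tensor rank plays no role.
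2. *Depth reduction.* Whenever the two conditions hold, order $2$ and depth $O(\log m)$ suffice, and the width depends only on the memory, the degree and the input dimension.
3. *The exchange rate.* At depth $D$, a functional of cost $s$ has a stack of size $s^{O(m^{1/D})}$, and this is optimal. For an explicit tensor train we find the exponent of the width up to an additive $1$.

The lower bounds are unconditional and assume nothing about numerical precision.

**Outline.** Section 2 defines stacks and the two resources. Section 3 states the characterization and the depth reduction, and Section 4 states the matching lower bounds. Section 5 discusses earlier work. The appendices contain the proofs.

## 2 Stacks, memory and cost

Let $\operatorname{Seq}(\mathbb R^d)$ be the set of finite sequences $\mathbf x=(x_1,\dots,x_L)$ in $\mathbb R^d$, including the empty sequence $\emptyset$. We write $\mathbf{xy}$ for concatenation. A static feature map $\phi:\mathbb R^d\to\mathbb R^e$ defines the Seq2Tens map $\Phi(\mathbf x)=\prod_t(1+\phi(x_t))$, with values in the free algebra $\mathrm T(\mathbb R^e)$. It satisfies

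$$\langle v_1\otimes\cdots\otimes v_k,\Phi(\mathbf x)\rangle=\sum_{i_1<\dots<i_k}\langle v_1,\phi(x_{i_1})\rangle\cdots\langle v_k,\phi(x_{i_k})\rangle. \tag{1}$$

A *rank-1 element of order $M$* has one such elementary tensor, possibly zero, in each degree $1,\dots,M$.

**Stacks.** As in the original architecture, a layer may read the previous layer and its increments $\Delta y_t=y_t-y_{t-1}$.

**Definition 2.1.** A *stack* of depth $D$, width $N$ and order $M$ consists of static maps $\phi_1,\dots,\phi_D$, rank-1 elements $\ell^{j,1},\dots,\ell^{j,N}$ of order $M$ for each layer $j$, and a readout $\psi$. Put $\zeta^1_t=x_t$ and

$$y^j_t=\Big(\Big\langle \ell^{j,k},\prod_{i=1}^t\big(1+\phi_j(\zeta^j_i)\big)\Big\rangle\Big)_{k=1}^N,\qquad \zeta^{j+1}_t=(y^j_t,\Delta y^j_t).$$

The stack *computes* $f$ if $f(\mathbf x)=\psi(y^D_L)$ for every $\mathbf x$ of every length $L$.

Our arithmetic circuits have binary gates $+,\times$ and real constants, and their size counts all nodes, including one for each input. If the $\phi_j$ and $\psi$ are polynomial, the *size* of the stack is $DNM^2$ plus the circuit sizes of $\psi$ and of the maps $\zeta\mapsto(\langle v,\phi_j(\zeta)\rangle)_v$, where $v$ runs over the component vectors of layer $j$. Up to a constant, the size bounds both the number of parameters and the work per time step.

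**Targets.** We call $f:\operatorname{Seq}(\mathbb R^d)\to\mathbb R$ a *polynomial functional of degree at most $m$* if

- on sequences of each fixed length it is a polynomial of degree at most $m$, and
- inserting a zero entry anywhere leaves its value unchanged.

Grouping monomials by the time indices they involve shows that these are exactly the functions $\langle\ell,\Phi\rangle$ of degree at most $m$ for which $\phi$ lists the non-constant monomials. They are the linear functionals of the iterated-sums signature (Diehl et al., 2020), and they form a finite-dimensional space. For an arbitrary $\phi$, every $\langle\ell,\Phi\rangle$ with $\ell$ of degree $m$ is such a functional of the feature sequence $(\phi(x_t))_t$. Time increments, if used, count as an input channel.

**Two resources.** Neither of the following quantities refers to an architecture.

**Definition 2.2.** The *memory* $\operatorname{mem}(f)$ is the least $\mu$ such that for every $L$ there is a continuous map $E_L:(\mathbb R^d)^L\to\mathbb R^\mu$ with

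$$E_L(\mathbf x)=E_L(\mathbf x')\ \Longrightarrow\ f(\mathbf{xy})=f(\mathbf x'\mathbf y)\quad\text{for all }\mathbf y .$$

The *cost* $\operatorname{cost}_L(f)$ is the least size of an arithmetic circuit that evaluates $f$ on sequences of length $L$.

Any continuous recurrent network with $\mu$ hidden units that computes $f$ shows that $\operatorname{mem}(f)\le\mu$. The maps $E_L$ need not be efficiently computable. The circuit, in turn, may read its input in any order and store all of it.

## 3 Logarithmic depth is enough

Suppose that a stack with continuous static maps computes $f$. Its future depends on the past only through the partial sums used to evaluate (1), so

$$\operatorname{mem}(f)\le DNM^2. \tag{2}$$

If it has size $S$, then unrolling gives $\operatorname{cost}_L(f)=O(LS)$. Our main result is the converse. All implied constants in it are absolute.

**Theorem 3.1.** *Let $f$ be a polynomial functional of degree at most $m$ on $\operatorname{Seq}(\mathbb R^d)$, where $m\ge2$. Let $\mu\ge1$ be an integer with $\operatorname{mem}(f)\le\mu$, and put $s=\operatorname{cost}_{(\mu+1)(m+1)}(f)$. Then $f$ is computed, with polynomial static maps and an affine readout, by each of the following:*

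*(a) a stack of order $2$, depth $O(\log m)$, width $O(m(\mu+d)^2)$ and size $s^{O(1)}$;*

*(b) a stack of order $2$, depth $O(\log m)$ and size $s^{O(1)}$ whose static maps are quadratic;*

*(c) for each $1\le D\le\log_2m$, a stack of depth $D$, order $O(m^{1/D})$ and size $s^{O(m^{1/D})}$.*

The cost is measured at a single length, but the stack is correct at all lengths. Since input nodes are counted, $s\ge d(\mu+1)(m+1)$.

**Corollary 3.2.** *Let $f_d$ be polynomial functionals on $\operatorname{Seq}(\mathbb R^d)$ of degree at most $m$, where $2\le m\le d^{O(1)}$. The following are equivalent.*

*(i) $f_d$ has a stack of size $d^{O(1)}$, order $2$ and depth $O(\log m)$, with quadratic static maps.*

*(ii) $f_d$ has a stack of size $d^{O(1)}$.*

*(iii) $f_d(\mathbf x)=\psi(h_L)$ for a recurrent network $h_t=F(h_{t-1},x_t)$ in which $F$ and $\psi$ have arithmetic circuits of size $d^{O(1)}$.*

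*(iv) $\operatorname{mem}(f_d)\le d^{O(1)}$ and $\operatorname{cost}_L(f_d)\le(dL)^{O(1)}$.*

*Proof.* The implications (i)⇒(ii)⇒(iii)⇒(iv) follow from the definitions, and (iv)⇒(i) is Theorem 3.1(b). ∎

**Example 3.3 (neural controlled differential equations).** Consider the Euler scheme $z_t=z_{t-1}+V(z_{t-1})x_t$ in $\mathbb R^n$, where $V$ is a feedforward network of any depth with smooth activations. Let $f$ be the degree-$m$ Taylor polynomial at $\mathbf x=0$ of a coordinate of $z_L$. Run the scheme on $\lambda\mathbf x$ and compute modulo $\lambda^{m+1}$. Each activation is then replaced by a fixed Taylor polynomial, and we obtain a polynomial recurrent network for $f$ with $nm$ units. Hence $O(\log m)$ layers of order $2$ compute $f$, with size polynomial in $m$ and in the size of $V$.

**Example 3.4 (what no depth can reach).** The functional $f(\mathbf x)=\sum_{i<j}\langle x_i,x_j\rangle^k$ has cost $O(L^2(d+k))$. However, the function $v\mapsto f(\mathbf xv)-f(\mathbf x)$ determines $\sum_ix_i^{\otimes k}$. Choose vectors $b_i$ whose $k$-th tensor powers form a basis of the symmetric tensors, and take $x_i=\theta_ib_i$ with $\theta_i>0$. Then $E_L$ must be injective in $\theta$, so invariance of domain gives $\operatorname{mem}(f)\ge\binom{d+k-1}{k}$. By (2), every stack for $f$ is exponentially large when $k=d$.

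**The proof in a nutshell.** Small memory confines the information that $f$ needs about the past to a low-dimensional algebraic variety. Evaluations of $f$ on short sequences provide a chart of this variety and an implicit update rule in that chart. The rule is nonlinear and has feedback, so it is not yet a stack. We solve it by a Newton iteration that also updates the solution operator of the linearized equation. Each step then needs only pointwise operations and cumulative sums, and it doubles the number of correct degrees.

## 4 The exchange rate between depth and rank

In this section the static maps are free of charge. Call a map *admissible* if it is a finite composition of $C^\infty$ maps between Euclidean spaces and of maps that apply ReLU to some coordinates. A stack is admissible if its static maps are. Its readout may be any function.

**A tensor train.** For a sequence of $n\times n$ matrices let

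$$f_{n,m}(X_1,\dots,X_L)=\sum_{i_1<\dots<i_m}(X_{i_1}\cdots X_{i_m})_{11}.$$

The coefficient tensor is a tensor train of bond dimension $n$. One dense linear recurrence with $nm$ units computes $f_{n,m}$, so the following bounds isolate the price of the rank-1 restriction.

**Theorem 4.1.** *Let $n\ge3$ and suppose that $r=\lfloor m^{1/D}\rfloor\ge2$.*

*(a) A stack of depth $D$, order $r$ and width at most $3m^rn^{r+1}$, with polynomial static maps and readout, computes $f_{n,m}$.*

*(b) Every admissible stack of depth $D$ and order $M$ that computes $f_{n,m}$ has width*

$$N\ \ge\ \frac1{(M+1)^3}\Big(\frac{n-2}{2M+2}\Big)^{r-1}.$$

Thus, for fixed $m$, $D$ and $M\ge r$, the least width lies between constant multiples of $n^{r-1}$ and $n^{r+1}$. Depth takes a $D$-th root of the exponent of the rank.

**Unrestricted order.** Part (b) weakens when $M$ approaches $n$. A nonlinear target removes this restriction. For inputs $x=(c,u,X)\in\mathbb R\times\mathbb R^n\times\mathbb R^{n\times n}$ and row vectors $z$, consider the Lotka–Volterra scheme

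$$z_0=e_1,\qquad z_t=z_{t-1}+c_tz_{t-1}+u_t+z_{t-1}\odot(z_{t-1}X_t),$$

where $\odot$ is the entrywise product. Let $g_{n,m}$ be the homogeneous part of degree $m$ of the first coordinate of $z_L$.

**Theorem 4.2.** *Let $n,r\ge2$ and $4r^D\le m$. Every admissible stack of depth $D$, width $N$ and order $M$ that computes $g_{n,m}$ satisfies*

$$DN(M+1)^3\ \ge\ \binom{n+r-2}{r}.$$

Take $n=m^2+1$ and $r=\lfloor(m/4)^{1/D}\rfloor$, with $D\le\log_2(m/4)$. The binomial coefficient is at least $m^r$, while $s=m^{O(1)}$ by Example 3.3. Hence size $s^{\Omega(m^{1/D})}$ is necessary. The exponent in Theorem 3.1(c) is optimal up to a constant factor, and polynomial size requires depth $\Omega(\log m)$ even when the order is unrestricted.

**Remark 4.3.** For polynomial static maps and readout, both lower bounds also hold if the error is merely bounded over all sequences in $[-1,1]^d$. Indeed, each partial sum of such a stack is incremented by a polynomial in the input and in the partial sums preceding it. The output on $k$ repetitions of $\mathbf x$ is therefore a polynomial in $k\ge0$. The same holds for the target, which is itself computed by a polynomial stack. A bounded error must be constant in $k$, so it equals its value at $\emptyset$. Subtracting that value makes the stack exact on the cube, and hence everywhere.

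## 5 Related work and Summary

**Related work.** The architecture and the question are due to Tóth et al. (2021). Muca Cirone et al. (2024) prove that sufficiently long and wide chains of diagonal state-space layers approximate dense ones. The closest result to our depth bound is that of Heo et al. (2026), who use Lie algebra extensions to simulate words of length $T$ with $\lfloor\log_2T\rfloor+1$ abelian layers. Their state dimension is exponential in $T$. Theorem 3.1 keeps the logarithmic depth, makes the width polynomial in the memory of the target, and also bounds the cost of the static maps. Benefits of depth in recurrent models are studied by Levine et al. (2017) and Lizaire et al. (2026). Zubić et al. (2026) prove finite-precision lower bounds by pointer chasing, and our proof of Theorem 4.2 can be seen as an infinitesimal relative of that idea.

Our tools come from three areas.

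- *Control theory.* State varieties and minimal realizations go back to Sontag (1979) and Fliess (1983), and Crouch (1981) realizes finite Volterra series as cascades. Appendix A adds control of the circuit size. The vector fields in Appendix C are of the kind used by Jakubczyk and Sontag (1990), and the link between cascades and ideals goes back to Krener (1977).
- *Computer algebra.* Appendix B adapts Newton iteration for power series (Brent and Kung, 1978), in particular the simultaneous update of a fundamental matrix and its inverse (Bostan et al., 2007). Lim et al. (2024) evaluate recurrent networks in parallel by Newton's method, with a dense linear recurrence in each step.
- *Arithmetic complexity.* For $f(\mathbf x)=P(\sum_tx_t)$, Theorem 3.1(b) recovers the depth reduction of Valiant et al. (1983). Their theorem does not imply ours, since it yields a separate circuit for each length, with no causal structure. The count in Lemma B.3 follows the reductions to bounded depth of Agrawal and Vinay (2008) and Tavenas (2015). The odd–even flattening in Appendix C is standard (Nisan and Wigderson, 1997; Khrulkov et al., 2018). An exponent of the form $m^{1/D}$ is known for homogeneous non-commutative formulas (Tavenas et al., 2022), a model without free nonlinear maps.

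**Summary.** Memory and arithmetic cost are the only obstructions to an efficient deep LS2T representation of a polynomial functional. Logarithmic depth always suffices and is sometimes needed. We do not bound the magnitude of the weights or address training. Lower bounds for approximation with general admissible static maps remain open.

## How to use this appendix

Readers who want to convert a given recurrence into a stack need only the normal form (3) and the iteration (6). Appendices A and B together prove Theorem 3.1. Appendix C proves Theorems 4.1 and 4.2 and is independent of them.

## A From small memory to a small recursion

**Signals.** A *signal* is a sequence $a=(a_t)_{t\ge1}$ in which $a_t$ is a formal power series in the coordinates of $x_1,\dots,x_t$. Signals are added and multiplied pointwise in $t$, and we also use vectors and matrices of signals. The input $x=(x_t)$ is a vector signal. The strict cumulative sum is

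$$(\mathsf Sa)_t=\sum_{i<t}a_i .$$

We write $a^{[k]}$ for the homogeneous part of $a$ of degree $k$. We write $\operatorname{ord}a\ge k$ if all parts of lower degree vanish. Note that $\mathsf S$ commutes with taking homogeneous parts.

**Proposition A.1.** *Let $f,\mu,m,s$ be as in Theorem 3.1, with $f$ non-constant, and put $\delta_t=f(x_1,\dots,x_t)-f(x_1,\dots,x_{t-1})$. Then $\delta$ is a coordinate of a signal $u$ of dimension $q\le d+\mu+1$ such that $\operatorname{ord}u\ge1$ and*

$$u=\beta+P_0(u)+\mathsf SP_1(u). \tag{3}$$

*Here $\beta$ is a linear function of $(x,\mathsf Sx)$. The maps $P_0,P_1$ are polynomial, have no terms of degree below $2$, and have circuits of size $O(\mu ms)$. If we allow $q=O(\mu ms)$, their coordinates can be taken to be quadratic forms.*

*Proof.* **Step 1: a large linear realization.** Let $\mathcal R$ be the span of the functions $\mathbf x\mapsto f(\mathbf{xb})$ with $\mathbf b\in\operatorname{Seq}(\mathbb R^d)$. These are polynomial functionals of degree at most $m$, so $\kappa=\dim\mathcal R$ is finite.

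Suppose that $\mathbf b$ has length $k>m$, and let $\mathbf b_I$ be its subsequence indexed by $I$. Deleting an entry has the same effect as setting it to zero, and every monomial of $f(\mathbf{xb})$ misses some entry of $\mathbf b$. Hence

$$\sum_{I\subseteq\{1,\dots,k\}}(-1)^{|I|}f(\mathbf x\mathbf b_I)=0 .$$

By induction on $k$ and padding with zeros, suffixes of length exactly $m$ span $\mathcal R$. Choose a basis $f_i=f(\,\cdot\,\mathbf b_i)$ with suffixes of this length and with $f_1=f$. Put $Z=(f_1,\dots,f_\kappa)^\top$.

For any sequence $\mathbf y$, the map $g\mapsto g(\,\cdot\,\mathbf y)$ preserves $\mathcal R$. So there is a matrix $T(\mathbf y)$ with

$$Z(\mathbf{xy})=T(\mathbf y)Z(\mathbf x),\qquad T(0)=I.$$

The polynomial $g(\mathbf{xy})-g(\mathbf x)$ vanishes at $\mathbf y=0$, so its degree in $\mathbf x$ is smaller than the degree of $g$. Therefore $(T(\mathbf y)-I)^{m+1}=0$, and there are constants $\gamma_j$ with

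$$T(\mathbf y)^{-1}=\sum_{j=0}^m(I-T(\mathbf y))^j=\sum_{j=0}^m\gamma_jT(\mathbf y)^j. \tag{4}$$

**Step 2: the states lie on a small variety.** Let $\mathcal V_L\subseteq\mathbb R^\kappa$ be the Zariski closure of $Z((\mathbb R^d)^L)$. It is irreducible, and its dimension is the maximal rank of the Jacobian of $Z$ on $(\mathbb R^d)^L$. There is a small disc of this dimension on which $Z$ is injective. By Definition 2.2, $E_L$ is injective on the same disc, so invariance of domain gives $\dim\mathcal V_L\le\mu$.

We have $T(v)\mathcal V_L\subseteq\mathcal V_{L+1}$ for every $v\in\mathbb R^d$, and in particular $\mathcal V_L\subseteq\mathcal V_{L+1}$. A strict inclusion of irreducible varieties raises the dimension, so $\mathcal V_L=\mathcal V_{L+1}=:\mathcal V$ for some $L\le\mu$. Then $T(v)\mathcal V\subseteq\mathcal V$ for all $v$. It follows that $\mathcal V$ contains every $Z(\mathbf x)$ and equals $\mathcal V_\mu$. Since $T(v)$ is an invertible linear map, comparing dimensions gives $T(v)\mathcal V=\mathcal V$. Put $\nu=\dim\mathcal V\le\mu$.

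**Step 3: a chart with a small circuit.** The singular points of $\mathcal V$ form a proper algebraic subset. Near every other point, $\mathcal V$ is an analytic manifold of dimension $\nu$ (Bochnak et al., 1998, §3.3). So for a generic sequence $\mathbf a$ of length $\mu$, the point $Z(\mathbf a)$ is nonsingular and the Jacobian of $Z$ at $\mathbf a$ has rank $\nu$.

Choose a coordinate inclusion $\iota:\mathbb R^\nu\to(\mathbb R^d)^\mu$ such that $\theta\mapsto Z(\mathbf a+\iota\theta)$ has rank $\nu$ at $0$. This map parametrizes $\mathcal V$ near $Z(\mathbf a)=T(\mathbf a)Z(\emptyset)$. Hence

$$\Gamma(\theta)=T(\mathbf a)^{-1}Z(\mathbf a+\iota\theta)$$

is an analytic chart of $\mathcal V$ near $Z(\emptyset)$. Choose an affine map $\pi:\mathbb R^\kappa\to\mathbb R^\nu$ that depends on only $\nu$ coordinates and satisfies $\pi(\Gamma(\theta))=\theta+O(|\theta|^2)$. Define

$$G(\theta,v)=\pi\big(T(v)\Gamma(\theta)\big),\qquad g(\theta,v)=\big(T(v)\Gamma(\theta)-\Gamma(\theta)\big)_1 .$$

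Write $\mathbf a^j$ for $j$ repetitions of $\mathbf a$. By (4),

$$\big(T(v)\Gamma(\theta)\big)_i=\sum_{j=0}^m\gamma_j\,f\big((\mathbf a+\iota\theta)\,\mathbf a^j\,v\,\mathbf b_i\big).$$

The sequences on the right have length at most $\mu+m\mu+1+m=(\mu+1)(m+1)$, and shorter ones can be padded with zeros. At most $\nu+1$ indices $i$ are needed. So $G$ and $g$ are polynomial maps with circuits of size $O(\mu ms)$, however large $\kappa$ is.

**Step 4: the recursion.** For each $t$, the function $\eta_t=\Gamma^{-1}(Z(x_1,\dots,x_{t-1}))$ is analytic near the zero sequence and vanishes there. Its Taylor series defines a signal $\eta$ with $\eta_1=0$ and

$$G(\eta_{t+1},0)=G(\eta_t,x_t),\qquad\delta_t=g(\eta_t,x_t).$$

Since $G(0,0)=0$, telescoping gives $G(\eta,0)=\mathsf S[G(\eta,x)-G(\eta,0)]$. Separate the linear terms by writing

$$G(\theta,0)=\theta-H_0(\theta),\quad G(\theta,v)-G(\theta,0)=Cv+H_1(\theta,v),\quad g(\theta,v)=c\cdot v+H_2(\theta,v),$$

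where the $H_i$ have no terms of degree below $2$. Then $u=(x,\eta,\delta)$ solves (3) with

$$\beta=(x,\,C\mathsf Sx,\,c\cdot x),\qquad P_0=(0,H_0,H_2),\qquad P_1=(0,H_1,0).$$

**Step 5: making it quadratic.** Go through a circuit for $(P_0,P_1)$ gate by gate, and express each value as an affine function of $u$ and of new variables $p_1,p_2,\dots$. For a product $(c'+l')(c''+l'')$, where $l',l''$ are linear forms, introduce a new variable $p_i=l'l''$. Thus $p=Q(u,p)$ for a vector $Q$ of quadratic forms.

As polynomials in $u$, neither the $p_i$ nor $P_0,P_1$ have terms of degree below $2$. Hence $P_0=\Lambda_0p$ and $P_1=\Lambda_1p$ for some matrices $\Lambda_0,\Lambda_1$. The system

$$u=\beta+\Lambda_0Q(u,p)+\mathsf S\Lambda_1Q(u,p),\qquad p=Q(u,p)$$

has the required form. ∎

## B Solving the recursion with few layers

### B.1 Doubling the degree

Let $u$ be as in Proposition A.1, and let $A_i=\nabla P_i(u)$ be the Jacobian matrices, so that $\operatorname{ord}A_i\ge1$. Define matrix signals by

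$$R=(I-A_0)^{-1},\qquad J_1=I,\quad J_{t+1}=(I+A_1R)_tJ_t,\qquad J^+_t=J_{t+1},\qquad K=(J^+)^{-1}.$$

Each has constant term $I$, so the inverses exist. Each depends at time $t$ only on $x_1,\dots,x_t$. Multiplying by $J_{t+1}^{-1}$ and telescoping gives the variation of constants formula

$$y_1=0,\quad y_{t+1}=(I+A_1R)_t\,y_t+\sigma_t\quad\Longrightarrow\quad y=J\,\mathsf S(K\sigma). \tag{5}$$

Put $w=(u,R,J,J^+,K)$. Then

$$u^{[1]}=\beta,\quad R^{[1]}=A_0^{[1]},\quad J^{[1]}=\mathsf SA_1^{[1]},\quad (J^+)^{[1]}=-K^{[1]}=J^{[1]}+A_1^{[1]}.$$

The $A_i^{[1]}$ are linear in $\beta$, so $w^{[1]}$ is a linear function of $(x,\mathsf Sx,\mathsf S\mathsf Sx)$.

**Lemma B.1.** *Let $k\ge1$, and let a tilde denote truncation to degrees at most $k$. Define*

$$\begin{aligned}
\rho&=\tilde u^{[1]}+P_0(\tilde u)+\mathsf SP_1(\tilde u)-\tilde u,\\
\hat u&=\tilde u+\tilde R\rho+\tilde R\tilde J\,\mathsf S\big(\tilde K\,\nabla P_1(\tilde u)\,\tilde R\rho\big),\\
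\hat R&=2\tilde R-\tilde R\,(I-\nabla P_0(\hat u))\,\tilde R,\qquad W=I+\nabla P_1(\hat u)\hat R,\\
\hat J&=\tilde J+\tilde J\,\mathsf S\big(\tilde K(W\tilde J-\tilde J^+)\big),\qquad \hat J^+=W\hat J,\\
\hat K&=2\tilde K-\tilde K\hat J^+\tilde K.
\end{aligned}\tag{6}$$

*Then $(\hat u,\hat R,\hat J,\hat J^+,\hat K)$ agrees with $w$ in all degrees up to $2k+1$.*

*Proof.* Write $\equiv$ for agreement up to degree $2k+1$. The error $e=u-\tilde u$ has order at least $k+1$, so $P_i(u)-P_i(\tilde u)\equiv A_ie$. With $y=\mathsf S(A_1e)$, equation (3) gives

$$e\equiv\rho+A_0e+y .$$

Hence $\operatorname{ord}\rho\ge k+1$ and $e\equiv R(\rho+y)$. Substitute this into $y_{t+1}=y_t+(A_1e)_t$ and apply (5). We get $y\equiv J\,\mathsf S(KA_1R\rho)$, so

$$e\equiv R\rho+RJ\,\mathsf S(KA_1R\rho).$$

Both terms contain the factor $\rho$. The other factors may therefore be changed by terms of order at least $k+1$, which proves $\hat u\equiv u$.

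For any invertible matrix $Y$,

$$Y-(2\tilde Y-\tilde YY^{-1}\tilde Y)=(Y-\tilde Y)Y^{-1}(Y-\tilde Y). \tag{7}$$

Take $Y=R$ and use $I-\nabla P_0(\hat u)\equiv R^{-1}$. This gives $\hat R\equiv R$, and so $W\equiv I+A_1R$.

Next, $E=J-\tilde J$ satisfies $E_1=0$ and $E_{t+1}=(I+A_1R)_tE_t+\sigma_t$, where $\sigma=(I+A_1R)\tilde J-\tilde J^+$. Since $\operatorname{ord}E\ge k+1$, also $\operatorname{ord}\sigma\ge k+1$. By (5),

$$E=J\,\mathsf S(K\sigma)\equiv\tilde J\,\mathsf S\big(\tilde K(W\tilde J-\tilde J^+)\big).$$

Thus $\hat J\equiv J$ and $\hat J^+\equiv J^+$. Finally, (7) with $Y=K$ gives $\hat K\equiv K$. ∎

### B.2 Proof of Theorem 3.1(a) and (b)

We may assume that $f$ is not constant. We regard the increments $\Delta y^j$ as the signals produced by layer $j$. Suppose that an elementary tensor has static features $a_k,\dots,a_0$, in this order. By (1), the increment of its output is

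$$a_0\,\mathsf S\big(a_1\,\mathsf S(\cdots\mathsf S(a_k))\big). \tag{8}$$

With $k=0$, a layer can evaluate any polynomial in its input signals, and in particular copy them. With $k=1$ and $a_0=1$, it can apply $\mathsf S$. Order $2$ suffices for both operations.

Represent each vector or matrix signal by its homogeneous parts of degree at most $m$. A bounded number of layers produces $w^{[1]}$. One application of (6) is a bounded number of pointwise polynomial maps and applications of $\mathsf S$, so it takes a bounded number of layers of width $O(mq^2)$. After $\lceil\log_2m\rceil$ applications, $\delta^{[1]},\dots,\delta^{[m]}$ are among the increments of the last layer. Their sum is $\delta$. Hence $f(\mathbf x)-f(\emptyset)$ is a sum of coordinates of $y^D_L$. These are identities between polynomials, so they hold for all inputs, although the chart in Appendix A is only local.

For (a), use the system with $q\le d+\mu+1$. Differentiating a circuit multiplies its size by $O(q)$, and evaluating it on truncated series multiplies its size by $O(m^2)$. So all static maps have size $s^{O(1)}$.

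For (b), use the quadratic system. Then (6) consists of a bounded number of maps of degree at most two and applications of $\mathsf S$, and we spend one layer on each. ∎

### B.3 Proof of Theorem 3.1(c)

We use the quadratic system. An *atom of degree $k$* is an entry of $w^{[k]}$, where $1\le k\le m$. There are at most $5mq^2=s^{O(1)}$ atoms.

A *word* in a set of signals is an expression (8) in which each $a_i$ is a product, possibly empty, of signals from the set. Its *length* is the total number of factors plus the number of symbols $\mathsf S$.

**Lemma B.2.** *An expression built from $l$ symbols in total, each a signal or $\mathsf S$, by multiplication and application of $\mathsf S$, is a sum of words of length at most $l$ with the same signal factors.*

*Proof.* It suffices to expand a product of two words. This is immediate if one of them contains no $\mathsf S$. Otherwise apply summation by parts,

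$$(a\,\mathsf Sb)(a'\,\mathsf Sb')=aa'\big[\mathsf S(b\,\mathsf Sb')+\mathsf S(b'\,\mathsf Sb)+\mathsf S(bb')\big],$$

and use induction on the number of symbols $\mathsf S$. ∎

**Lemma B.3.** *There is an absolute constant $c_0\ge1$ such that, for $1\le a<k\le m$, every atom of degree $k$ is a linear combination of words of length at most $c_0(2k/a-1)$ in atoms of degree at most $a$.*

*Proof.* Apply Lemma B.1 with truncation degree $\lfloor k/2\rfloor$. Substitute the formulas (6) into one another, expand, and keep the terms of degree $k$. Since the $P_i$ are quadratic, each term has a bounded number of symbols. By Lemma B.2, the atom is a linear combination of words of length at most an absolute constant $c_0$, whose atoms have degrees at most $k/2$ that add up to $k$.

Fix one such word, and let $k_1,\dots,k_l$ be those of its degrees that exceed $a$. Expand these atoms by induction on $k$, and apply Lemma B.2 again. The resulting words have length at most

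$$c_0\Big(1+\sum_{i=1}^l(2k_i/a-1)\Big).$$

The bracket equals $1$ if $l=0$. It is at most $k/a$ if $l=1$, and at most $2k/a+1-l$ if $l\ge2$. In each case it is at most $2k/a-1$. ∎

Put $r=\lceil m^{1/D}\rceil$. We arrange that every atom of degree at most $r^j$ is a linear combination of the increments of layer $j$.

Layer $1$ produces all words of length at most $6c_0r$ in the coordinates of $x$. This suffices by Lemma B.3 with $a=1$ and Lemma B.2, because atoms of degree $1$ are combinations of words of length at most $3$ in $x$.

For $j\ge2$, the static map of layer $j$ recovers the atoms of degree at most $r^{j-1}$ by a linear map and forms monomials in them. By (8), the layer can then produce all words of length at most $2c_0r$ in these atoms, with one rank-1 element for each word. This suffices by Lemma B.3 with $a=r^{j-1}$.

A word is a string of $O(r)$ letters from an alphabet of size $s^{O(1)}$. So the order is $O(r)$ and the total size is $s^{O(r)}$. Since $r^D\ge m$, the signal $\delta$ is a linear function of $\Delta y^D$, and $f$ is an affine function of $y^D_L$. ∎

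## C Proofs for the exchange rate

### C.1 Proof of Theorem 4.1(a)

Let $G_t=(I+\lambda X_1)\cdots(I+\lambda X_t)$, computed modulo $\lambda^{m+1}$. Then $f_{n,m}$ is the coefficient of $\lambda^m$ in $(G_L)_{11}$. We arrange that $G_t$ modulo $\lambda^{(r+1)^j}$ is a fixed polynomial function of $y^j_t$ for all $t\ge0$, and that $\Delta y^j_t$ contains $X_t$. This is enough, because $(r+1)^D>m$.

To build layer $j$, put $a=(r+1)^{j-1}$, and let $\tilde G_t$ be the part of $G_t$ of degree below $a$ in $\lambda$. For $j=1$ it is $I$. The coefficients of

$$C_t=\tilde G_{t-1}(I+\lambda X_t)\tilde G_t^{-1}-I$$

are polynomials in $\zeta^j_t$, and $C_t$ is divisible by $\lambda^a$. Telescoping gives

$$G_t=(I+C_1)\cdots(I+C_t)\,\tilde G_t .$$

Modulo $\lambda^{(r+1)a}$, only products of $k\le r$ of the $C_i$ contribute. Choosing the $k+1$ matrix indices and the $k$ degrees splits these products into at most $\sum_{k=1}^rn^{k+1}m^k\le2m^rn^{r+1}$ iterated sums of the form (1). The layer outputs these sums. It also outputs $\tilde G_t-I$ and $\sum_{i\le t}X_i$ as sums of their increments, which takes at most $(m+1)n^2\le m^rn^{r+1}$ further coordinates. ∎

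### C.2 Brackets that a cascade cannot see

We prove the lower bounds for a larger class of models. A *cascade of type $(D,B,b)$* has row vectors $h^1,\dots,h^D\in\mathbb R^{Bb}$ as its state. It has a fixed initial state and the update

$$h^j_t=h^j_{t-1}\,U^j(x_t,h^{<j}_{t-1}),\qquad h^{<j}=(h^1,\dots,h^{j-1}). \tag{9}$$

Here $U^j$ is block diagonal, with $B$ invertible $b\times b$ blocks whose entries are admissible functions. The output is an arbitrary function of $h_L$.

An admissible stack is a cascade of type $(D,NM,M+1)$. Indeed, for a tensor $v_1\otimes\dots\otimes v_k$, the vector of partial sums $(\langle v_1\otimes\dots\otimes v_i,\Phi\rangle)_{i=0}^k$ is multiplied at each step by a matrix with ones on the diagonal and the features $\langle v_i,\phi_j(\zeta^j_t)\rangle$ just above it. By induction on $j$, the input $\zeta^j_t$ is an admissible function of $(x_t,h^{<j}_{t-1})$.

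**A common form for the targets.** Let $V_x$ be polynomial vector fields on $\mathbb R^n$ that depend linearly on $x\in\mathbb R^d$. Assume that $V_{x_\star}(z)=z$ for some $x_\star$. Put

$$z_0=e_1,\qquad z_t=z_{t-1}+\lambda V_{x_t}(z_{t-1})\pmod{\lambda^{m+1}}, \tag{10}$$

and let $f$ be the coefficient of $\lambda^m$ in the first coordinate of $z_L$. The choice $V_X(z)=zX$ gives $f_{n,m}$. The choice $V_{(c,u,X)}(z)=cz+u+z\odot(zX)$ gives $g_{n,m}$.

Let $\mathfrak L=\bigoplus_{k\ge1}\mathfrak L_k$ be the free Lie algebra on $\mathbb R^d$. Extend $x\mapsto V_x$ to a homomorphism $p\mapsto V_p$, for the bracket $[V,W]=\mathrm dW(V)-\mathrm dV(W)$.

**Lemma C.1.** *Suppose that a cascade of type $(D,B,b)$ computes $f$. Then there are subalgebras $\mathfrak L=\mathfrak k_0\supseteq\dots\supseteq\mathfrak k_D$ and Lie homomorphisms $\alpha_j:\mathfrak k_{j-1}\to(\mathfrak{gl}_b)^B$ with $\ker\alpha_j=\mathfrak k_j$, such that the first coordinate of $V_p(e_1)$ vanishes for all $p\in\mathfrak k_D\cap\mathfrak L_k$ with $k\le m$.*

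*Proof.* **Step 1: a point of maximal rank.** Let $\Sigma_L(\mathbf x)=(h_L,z_L)$ be the joint state of (9) and (10). We identify $z$ with its $nm$ non-constant coefficients.

Call $\mathbf x$ *regular* if it has a neighbourhood on which each ReLU of the unrolled computation acts either as the identity or as zero. Regular sequences form an open set on which $\Sigma_L$ is smooth. They are also dense. To see this, start from any ball and treat the gates in order. If the argument of a gate is positive somewhere, shrink the ball so that it is positive throughout. Otherwise the gate is zero on the whole ball.

Let $\nu$ be the largest rank of $\mathrm d\Sigma_L$ over all lengths and all regular sequences. It is attained on an open set of sequences of some length $L$. Choose $\mathbf a$ in this set and $v\in\mathbb R^d$ such that $\mathbf av$ is regular. Write $\Sigma_L(\mathbf a)=(h_*,z_*)$.

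Replace each ReLU of the last time step by the identity or by zero, according to its behaviour near $\mathbf av$. This gives a smooth transition map $F_x$ with $\Sigma_{L+1}(\mathbf xx)=F_x(\Sigma_L(\mathbf x))$ for $\mathbf xx$ near $\mathbf av$. It still has the form (9)–(10), and its blocks are invertible near $(v,h_*)$. By triangularity, $F_v$ is a local diffeomorphism at $(h_*,z_*)$. Near this point define vector fields

$$\xi_x=\frac{\mathrm d}{\mathrm d\epsilon}\Big|_{\epsilon=0}F_v^{-1}\circ F_{v+\epsilon x}.$$

They are linear in $x$, and we extend $x\mapsto\xi_x$ to a homomorphism $p\mapsto\xi_p$ on $\mathfrak L$.

**Step 2: the fields preserve reachable states.** Choose a small $\nu$-dimensional disc through $\mathbf a$ on which $\Sigma_L$ is an embedding, and let $\mathcal M$ be its image. For $\mathbf x$ in the disc, the image of $\mathrm d\Sigma_{L+1}$ at $\mathbf xv$ contains the $\nu$-dimensional space $\mathrm dF_v(T\mathcal M)$. By maximality of $\nu$, the two spaces are equal. The image also contains $\partial_\epsilon F_{v+\epsilon x}|_{\epsilon=0}$, so $\xi_x$ is tangent to $\mathcal M$. Brackets preserve tangency, and hence every $\xi_p$ is tangent to $\mathcal M$.

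**Step 3: the shape of the fields.** Maps of the form (9) are closed under composition and local inversion. So the $h^j$-component of $\xi_x$ is $h^jA^j_x(h^{<j})$, with $A^j_x$ block diagonal. Brackets preserve this form, with

$$A^j_{[p,p']}=[A^j_p,A^j_{p'}]+\mathrm dA^j_{p'}(\xi_p^{<j})-\mathrm dA^j_p(\xi_{p'}^{<j}).$$

Let $\mathfrak k_j$ consist of the $p$ for which $A^1_p,\dots,A^j_p$ vanish at $h_*$. For $p,p'\in\mathfrak k_{j-1}$, the last two terms vanish at $h_*$. By induction on $j$, the map $\alpha_j(p)=A^j_p(h_*^{<j})$ is therefore a Lie homomorphism on the subalgebra $\mathfrak k_{j-1}$, with kernel $\mathfrak k_j$.

The $z$-component of $\xi_x$ is $(I+\lambda\,\mathrm dV_v(z))^{-1}\lambda V_x(z)$. This is a polynomial in $z$ and $\lambda$ of the form $\lambda V_x(z)+O(\lambda^2)$. So for $p\in\mathfrak L_k$, the $z$-component of $\xi_p$ is

$$\lambda^kV_p(z)+O(\lambda^{k+1})=\lambda^kV_p(e_1)+O(\lambda^{k+1}).$$

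**Step 4: two sequences with the same cascade state.** Let $p\in\mathfrak k_D\cap\mathfrak L_k$ with $k\le m$. Follow $\xi_p$ from $(h_*,z_*)$ for a short time $\epsilon>0$. The $h$-component of $\xi_p$ depends only on $h$ and vanishes at $h_*$, so $h$ does not move. We arrive at a point $(h_*,z')\in\mathcal M$ with

$$z'-z_*=\epsilon\lambda^kV_p(e_1)+O(\lambda^{k+1}).$$

Both points are states of actual sequences of length $L$, and the cascade cannot distinguish these sequences after any common suffix. Append $m-k$ copies of $\tau x_\star$, which multiplies $z$ by $(1+\lambda\tau)^{m-k}$. The two values of $f$ then differ by a polynomial in $\tau$, whose coefficient of $\tau^{m-k}$ is $\epsilon$ times the first coordinate of $V_p(e_1)$. This polynomial must vanish. ∎

### C.3 Proof of Theorem 4.1(b)

We show that a cascade computing $f_{n,m}$ satisfies

$$Bb^2(2b)^{r-1}\ge(n-2)^{r-1}. \tag{11}$$

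The theorem follows by taking $B=NM$ and $b=M+1$.

Here $V_p(z)=z\operatorname{ev}(p)$, where $\operatorname{ev}:\mathfrak L\to\mathfrak{gl}_n$ evaluates brackets as matrix commutators. Suppose that (11) fails. We prove by induction on $j$ that

$$\mathfrak{sl}_n\subseteq\operatorname{ev}(\mathfrak k_j\cap\mathfrak L_{r^j}).$$

Let $E_{ii'}$ denote the matrix units. For $j=D$ we obtain an element of $\mathfrak k_D$ of degree $r^D\le m$ that evaluates to $E_{11}-E_{22}$, contradicting Lemma C.1.

The case $j=0$ is clear. For the step, choose a linear map $X\mapsto\bar X$ from $\mathfrak{sl}_n$ to $\mathfrak k_{j-1}\cap\mathfrak L_{r^{j-1}}$ with $\operatorname{ev}\bar X=X$. Define a linear map on $\mathfrak{sl}_n^{\otimes r}$ by

$$\Lambda(X_1\otimes\dots\otimes X_r)=[\cdots[\bar X_1,\bar X_2],\dots,\bar X_r]\in\mathfrak k_{j-1}\cap\mathfrak L_{r^j}.$$

It suffices to show that $\operatorname{ev}\circ\Lambda$ maps $\ker(\alpha_j\circ\Lambda)$ onto $\mathfrak{sl}_n$. If it does not, there is a traceless $Y\neq0$ such that the $r$-linear form

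$$\omega(X_1,\dots,X_r)=\operatorname{tr}\big(Y[\cdots[X_1,X_2],\dots,X_r]\big)$$

vanishes on that kernel. Then $\omega$ is a linear combination of the $Bb^2$ entries of $\alpha_j\circ\Lambda$.

Since $\alpha_j$ is a homomorphism, each of these is an entry of an iterated commutator of $r$ matrices of size $b$, the $i$-th of which is linear in $X_i$. The commutator expands into $2^{r-1}$ matrix products, and an entry of one product is a sum of $b^{r-1}$ rank-1 forms. So $\omega$ has tensor rank at most $Bb^2(2b)^{r-1}$.

We now bound this rank from below. The matrix $Y$ is not scalar. After a change of basis of $\mathbb R^n$, which does not affect the rank, we may assume $Y_{21}\ne0$. Take indices $i_k,i'_k\in\{3,\dots,n\}$ for $1\le k<r$, put $i'_0=1$ and $i_r=2$, and substitute the traceless matrices

$$X_k=E_{i'_{k-1}i_k}-\mathbf 1[i'_{k-1}=i_k]\,E_{22}.$$

For $k\ge2$ and $i\ge3$ we have $[E_{1i},X_k]=\mathbf 1[i=i'_{k-1}]\,E_{1i_k}$. Therefore

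$$\omega(X_1,\dots,X_r)=Y_{21}\prod_{k=1}^{r-1}\mathbf 1[i_k=i'_k].$$

In each pair $(i_k,i'_k)$, one index belongs to an odd-numbered argument and the other to an even-numbered one. Flattening $\omega$ into odd against even arguments thus exhibits a nonzero multiple of an identity matrix of size $(n-2)^{r-1}$. The tensor rank of $\omega$ is at least this size, which contradicts the failure of (11). ∎

### C.4 Proof of Theorem 4.2

It suffices to show that a cascade computing $g_{n,m}$ has $DBb^2\ge\binom{n+r-2}{r}$. Suppose not. In this proof $z_1,\dots,z_n$ denote the coordinates of $\mathbb R^n$.

The fields $V_x$ include all $\partial_i$ and all $z_kz_i\partial_i$. If $k\neq i$ and $P$ does not depend on $z_i$, then

$$[P\partial_i,\ z_kz_i\partial_i]=z_kP\,\partial_i .$$

Starting from $\partial_i$, we find a subspace of $\mathfrak L_{r+1}$ that $p\mapsto V_p$ maps bijectively onto the fields $P\partial_i$, where $P$ runs over the forms of degree $r$ in the other $n-1$ variables. This subspace has dimension $\binom{n+r-2}{r}$, while $\mathfrak k_D$ has codimension at most $DBb^2$ in $\mathfrak L$. So for each $i$ there is an element $p_i\in\mathfrak k_D\cap\mathfrak L_{r+1}$ with $V_{p_i}=P_i\partial_i$, where $P_i$ is a nonzero form of degree $r$.

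Put $a_0=1$ and $a_j=ra_{j-1}+r+1$. We claim that for all $j$ and $i$ there is $t_{j,i}\in\mathfrak k_j\cap\mathfrak L_{a_j}$ with $V_{t_{j,i}}=\partial_i$. This is clear for $j=0$. For the step, choose a monomial $z_{k_1}\cdots z_{k_r}$ that occurs in $P_i$, and form

$$[t_{j-1,k_1},[\cdots[t_{j-1,k_r},p_i]\cdots]].$$

This element has degree $a_j$. It lies in $\mathfrak k_j$, because $p_i\in\mathfrak k_j$ and $\mathfrak k_j$ is an ideal of $\mathfrak k_{j-1}$. Its field is $(\partial_{k_1}\cdots\partial_{k_r}P_i)\,\partial_i$, a nonzero constant multiple of $\partial_i$. Rescaling proves the claim.

Since $r\ge2$, we have $a_j+3\le r(a_{j-1}+3)$, and so $a_D\le4r^D\le m$. The element $t_{D,1}$ now contradicts Lemma C.1. ∎
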